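\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enoise}{\mathcal{E}_{\mathrm{Noise}}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{On the Optimality of Spherical Features in Ridgeless Regression\\ with Linearly Many Samples}
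\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible distribution-independent lower bound on the error that label noise causes in ridgeless linear regression with $p$ real features and $n\ge C_0p$ samples, where $C_0$ is an absolute constant. The minimum is attained by the uniform distribution on the sphere, and the minimizer is unique up to linear maps and signs. In this range, the result confirms a hypothesis of Holzm\"uller and replaces the bound $\sigma^2p/(n+1-p)$ of Mourtada and Holzm\"uller by the exact optimum. It needs no further assumptions, in particular no moments beyond the second. It extends to random feature maps and identifies the design with the smallest minimax risk. The proof rests on an explicit formula for the density of the least squares error under complex Gaussian noise.
\end{abstract}

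\section{Introduction}

The test error of unregularized least squares peaks when the number $p$ of features is close to the number $n$ of samples \cite{bhx,hmrt}. Label noise is a main cause of this ``double descent'' peak, which raises the question of how far a good choice of features can reduce its effect. Holzm\"uller \cite{holz} proved that for noise of variance at least $\sigma^2$, the noise-induced error is at least $\sigma^2\min\{n,p\}/(|n-p|+1)$, provided essentially that the feature matrix has full rank almost surely. The case $n\ge p$ goes back to Mourtada \cite{mour}. Supported by experiments, Holzm\"uller \cite[Section~6 and Appendix~G]{holz} put forward the hypothesis that the true minimum is attained by the uniform distribution on the sphere, and proved it for $n=1$ and for $p=1$.

To our knowledge, the published results for $n>p\ge2$ leave this hypothesis open:
\begin{enumerate}
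\item[(1)] The bound $\sigma^2p/(n+1-p)$ applies Jensen's inequality to a leverage score. It discards the fluctuations of that score, which are present even for the sphere.
\item[(2)] Exact formulas concern particular distributions. For Gaussian features, the error is $\sigma^2p/(n-1-p)$ \cite{bf,bhx}.
\item[(3)] In the proportional limit, many distributions have the same error \cite{hmrt}, so the limit cannot single out a minimizer.
\end{enumerate}

We prove the hypothesis as soon as $n$ exceeds a fixed multiple of $p$. After fixing the setting in Section~\ref{sec:setting}, we make the following contributions:
\begin{itemize}
\item Section~\ref{sec:complex} writes the noise-induced error as an explicit integral over $\C^p$, for every feature distribution.
\item Section~\ref{sec:main} shows that the sphere is the exact and essentially unique minimizer for all $p\ge1$ and $n\ge C_0p$. As noted in Section~\ref{sec:ass}, this covers the same feature maps as \cite{holz}.
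\item Section~\ref{sec:quality} quantifies the gain over the previous bound and states what we do not prove.
\end{itemize}

El Hanchi et al.\ \cite{ehme} study minimax linear regression for quantiles instead of expectations. Optimality of the uniform measure for functionals of several independent points has been studied for powers of volumes \cite{bilyk,bl}. There, the points are confined to the sphere, whereas our competitors may have arbitrary norms. All proofs are given in the appendix.

\section{Basic Setting and Notation}\label{sec:setting}

We adopt the setting of \cite{holz} with $n\ge p$. Let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d., let $z=\phi(x)\in\R^p$ be the feature vector, and let $Z\in\R^{n\times p}$ have the rows $\phi(x_i)^\top$. With $\mathbf y=(y_1,\dots,y_n)^\top$, ridgeless regression predicts $z^\top Z^+\mathbf y$. Its expected excess risk is at least
\[
\Enoise:=\E\big(z^\top Z^+(\mathbf y-\E[\mathbf y\mid Z])\big)^2 .
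\]
The assumptions of \cite{holz} are:
\begin{itemize}
\item[] (INT) $\E y^2<\infty$. \quad (NOI) $\Var(y\mid z)\ge\sigma^2$ almost surely. \quad (MOM) $\E|z|^2<\infty$.
\item[] (COV) $\Sigma:=\E zz^\top$ is invertible. \quad (FRK) $Z$ has rank $p$ almost surely.
\end{itemize}
Under them, the law $\mu$ of $w:=\Sigma^{-1/2}z$ is \emph{admissible}, by which we mean that $\E ww^\top=I$ and that proper linear subspaces have probability zero. For i.i.d.\ $w_1,\dots,w_n\sim\mu$, set
\[
S:=\sum_{i=1}^nw_iw_i^\top,\qquad F(\mu):=\E\tr(S^{-1})\in(0,\infty].
\]
For $n\ge p$, the main theorem of \cite{holz} states that
\begin{equation}\label{eq:known}
\Enoise\ge\sigma^2F(\mu)\ge\sigma^2\frac p{n+1-p},
\end{equation}
where the first inequality is an equality if (NOI) is.

\paragraph{Notation} We write $\mu_0$ for the uniform distribution on the sphere of radius $\sqrt p$, and
\[
m:=n-p,\qquad\gamma:=p/n,\qquad r:=|w|^2/p .
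\]
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The semidefinite order is $\preceq$, and $\adj$ is the adjugate.

\section{Linear Regression With Complex Noise}\label{sec:complex}

Suppose that the features are real and the labels are independent standard complex Gaussians. Given $S$, the least squares coefficient $\hat b\in\C^p$ then has the density $\pi^{-p}\det(S)e^{-b^*Sb}$. Hence $F(\mu)=\E|\hat b|^2$. The benefit of complex noise is that the determinant appears without a square root, so it can be averaged exactly.

For $b\in\C^p$, define
\[
\rho:=|b|^2,\qquad k_b(w):=e^{-|b^\top w|^2},\qquad L(b):=\E\,k_b(w),\qquad M(b):=\E\,ww^\top k_b(w).
\]
Integrals without a displayed measure are taken over $b\in\C^p$, with respect to $n!/(m!\,\pi^p)$ times Lebesgue measure.

\begin{proposition}[Error density]\label{prop:density}
For admissible $\mu$, the vector $\hat b$ has the density $L^m\det M$. In particular, $F(\mu)=\int\rho\,L^m\det M$.
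\end{proposition}

\section{A Sharp Lower Bound}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $p\ge1$ and $n\ge C_0p$, and assume (INT), (NOI), (MOM), (COV) and (FRK). Then
\[
\Enoise\ \ge\ \sigma^2F(\mu)\ \ge\ \sigma^2F(\mu_0).
\]
Moreover, $F(\mu)=F(\mu_0)$ if and only if $w$, multiplied by an independent uniform sign, has the law $\mu_0$.
\end{theorem}

\begin{corollary}[Random features and minimax risk]\label{cor:main}
Let $n\ge C_0p$.
\begin{enumerate}
\item[(a)] If the feature map is random, independent of the data, and almost surely satisfies the assumptions of Theorem~\ref{thm:main}, then $\Enoise\ge\sigma^2F(\mu_0)$.
\item[(b)] For a feature distribution satisfying (MOM) and (COV), consider the minimax excess risk over all label distributions with linear $\E[y\mid z]$ and $\Var(y\mid z)\le\sigma^2$, where $\sigma>0$. Its minimum over all such feature distributions is $\sigma^2F(\mu_0)$.
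\end{enumerate}
\end{corollary}

The new statements are the inequality $F(\mu)\ge F(\mu_0)$ and its equality case. To prove them, we split the integral of Proposition~\ref{prop:density} according to the size of $L$. Where $L$ is close to one, integration by parts gives a constant plus a nonnegative term, which we compare with its value for the sphere. In the remaining part, we interpolate linearly between $\mu_0$ and $\mu$. Along a ray in $\C^p$, the resulting second-order term is positive until $L$ departs from its spherical value. By analyticity, a departure is already visible at a smaller radius, where the weight is exponentially larger, and the gain there pays for the rest of the ray.

Several ingredients have known origins. Proposition~\ref{prop:density} uses the classical formula for an expected Gram determinant, which also underlies volume-rescaled sampling \cite{dwh}. The density $L^m\det M$ is a weighted complex Monge--Amp\`ere measure as in \cite{bwn}, and the invariance in Lemma~\ref{lem:ibp} is of Duistermaat--Heckman type \cite{dh}. We also use the standard comparison with a Gaussian by means of a Stein kernel \cite{cm,lnp}.

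\section{Which Feature Maps Are Covered?}\label{sec:ass}

Theorem~\ref{thm:main} makes the same distributional assumptions as \eqref{eq:known}. Hence the verifications of (COV) and (FRK) in \cite[Section~5]{holz} apply unchanged. They include polynomial kernels on inputs with a density. For nonatomic inputs, they also include random Fourier features and random networks with a non-polynomial analytic activation, provided that the weights have a density. The constant $C_0$ does not depend on the feature map, on the input distribution, or on any tail or small-ball parameter.

\section{Quality of the Lower Bound}\label{sec:quality}

Spherical features with constant noise variance give equality in Theorem~\ref{thm:main}. Thus, for $n\ge C_0p$, no larger bound in terms of $n$, $p$ and $\sigma$ is possible. We have no closed form for $F(\mu_0)$, but we can locate it.

\begin{proposition}\label{prop:size}
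There are absolute constants $c,C>0$ such that for $p\ge3$ and $n\ge C_0p$,
\[
c\,\frac{p^2}{n^3}\le F(\mu_0)-\frac p{n+1-p}\le C\,\frac{p^2}{n^3}.
\]
\end{proposition}

For comparison, Gaussian features exceed $p/(n+1-p)$ by an amount of order $p/n^2$. Our proof yields a large constant $C_0$, which we have not computed. It does not address the hypothesis of \cite{holz} for $n<C_0p$.

\appendix

\section{Overview}

Appendix~\ref{app:tools} lists standard tools. Appendix~\ref{app:prep} proves Proposition~\ref{prop:density} and splits $F$ into two parts, which are bounded in Appendices~\ref{app:in} and~\ref{app:out}. Appendix~\ref{app:final} combines the bounds.

Inputs and labels no longer occur, and we reuse the letters $x$ and $y$. Until the proof of Theorem~\ref{thm:main}, we assume that $p\ge2$ and that $\mu$ is admissible with compact support. No constant depends on the support. A subscript $0$ marks a quantity computed for $\mu_0$, and a dot marks a difference, as in $\dot L=L-L_0$. We set
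\[
K:=M/L,\qquad N:=K^{-1}-I,\qquad L_s:=L_0+s\dot L,\qquad M_s:=M_0+s\dot M\qquad(0\le s\le1).
\]
We have $0\prec M\preceq I$ and, by Jensen's inequality, $e^{-\rho}\le L\le1$. In polar coordinates $b=\sqrt t\,\theta$, our measure on $\C^p$ is $\binom np\,d(t^p)\,d\theta$, where $d\theta$ is the uniform probability measure on unit vectors. On a fixed ray we write $L(t)$, $M(t)$, and so on. Both decrease in $t$.

\paragraph{Constants} A small absolute parameter $\delta\le1/32$ is fixed at the end of Appendix~\ref{app:in}. The positive constants $c,C$ are absolute and independent of $\delta$, while $c_*,C_*$ may depend on $\delta$. Both kinds may change from line to line. All estimates are asserted for $\gamma$ below a threshold that depends only on $\delta$. The symbol $o(\cdot)$ refers to $\gamma\to0$, uniformly in $p$ and $\mu$. Since $n\ge1/\gamma$, we have $n^{C_*}C_*^p\binom np=e^{o(n)}$ and $e^{-c_*n}=o(\gamma^2)$.

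\section{Matrix Algebra and Analytic Tools}\label{app:tools}

We write $\partial_j=\partial/\partial b_j$ and $\bar\partial_j=\partial/\partial\bar b_j$. For a vector field $\xi$, we let $\partial\xi$ be the matrix $(\partial_j\xi_k)$.

\begin{enumerate}
\item[(T1)] If $0\preceq A\preceq A'$, then $\adj A\preceq\adj A'$. Indeed, for a unit vector $x$, the number $x^*\adj(A)x$ is the determinant of the compression of $A$ to $x^\perp$.
\item[(T2)] Let $D^{jk}$ and $D^{jk,il}$ be the first and second derivatives of $\det$ with respect to the matrix entries, evaluated at a complex Hessian $(\partial_j\bar\partial_ku)$. Then $\sum_j\partial_jD^{jk}=0$ and $\sum_l\bar\partial_lD^{jk,il}=0$. This holds because derivatives of $\det$ are antisymmetric in their row indices and in their column indices, while derivatives of $u$ commute.
\item[(T3)] A probability density $e^{-\psi}$ on a convex domain with $\nabla^2\psi\succeq\kappa I$ satisfies $\Var f\le\kappa^{-1}\E|\nabla f|^2$. Convolutions of log-concave functions are log-concave. See \cite{brl} for both facts.
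\item[(T4)] If $f$ is holomorphic with $|f|\le1$ on $\{\re\zeta>1/4\}$, then $|f(1)|\le\max_{[1/3,1/2]}|f|^{c}$. This is the two-constants theorem \cite{rans} on the half-plane slit along $[1/3,1/2]$.
\item[(T5)] Let $f:\C^p\to\R$ be smooth and $1$-Lipschitz, with mean $\hat f$ under the density proportional to $e^{-(m+1)\rho}$. There is a smooth field $\xi$ with
\[
\re(b^*\xi)-\frac{\tr\partial\xi}{m+1}=f-\hat f,\qquad|\xi|\le C,\qquad\|\partial\xi\|_F\le C\sqrt n .
\]
Take $\xi=\bar\partial\psi$, where $\psi$ is the rescaled solution $\int_0^\infty(P_tf-\hat f)\,dt$ of the Gaussian Stein equation \cite{cm}. In standard coordinates, the Ornstein--Uhlenbeck semigroup satisfies $|\nabla P_tf|\le e^{-t}$ and $\|\nabla^2P_tf\|_F\le e^{-2t}(1-e^{-2t})^{-1/2}$, by Mehler's formula and Bessel's inequality. This gives the two bounds.
\end{enumerate}

\section{Proofs for Section~\ref{sec:complex} and Preparations}\label{app:prep}

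\begin{proof}[Proof of Proposition~\ref{prop:density}]
We have $e^{-b^*Sb}=\prod_ik_b(w_i)$. By Cauchy--Binet, $\det S$ is the sum of the squared determinants of all $\binom np$ subsamples of size $p$. The Leibniz formula gives
\[
\E\det(w_1,\dots,w_p)^2\prod_{i\le p}k_b(w_i)=p!\det M .
\]
Hence $\E[\det(S)e^{-b^*Sb}]=\frac{n!}{m!}L^m\det M$. Compact support is not needed here.
\end{proof}

\subsection{Integration by Parts}

Let $g(x):=\int_0^x(1-e^{-t})\,dt/t$. For a compactly supported signed measure $\nu$, set $v_\nu(b):=\int g(|b^\top w|^2)\,d\nu(w)$ and $a_\nu:=\bar\partial v_\nu$, and define $L_\nu,M_\nu$ like $L,M$. Differentiation gives
\begin{equation}\label{eq:basic}
\partial a_\nu=M_\nu,\qquad b^*a_\nu=\nu(\R^p)-L_\nu,\qquad\partial L_\nu=-M_\nu\bar b,\qquad\frac d{dt}\big(\sqrt t\,a_\nu(\sqrt t\,\theta)\big)=M_\nu\theta .
\end{equation}
In particular, $M_s$ is a complex Hessian. For $\nu=\mu-\mu_0$, we simply write $v$ and $a$. Thus $\partial a=\dot M$, $b^*a=-\dot L$ and $|a|\le\sqrt\rho$.

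\begin{lemma}\label{lem:ibp}
Let $\kappa$ be smooth on $[0,1]$ and vanish near $0$. For every smooth field $\xi$,
\[
\int\kappa(L)\tr(M^{-1}\partial\xi)\det M=\int\kappa'(L)\,b^*\xi\,\det M .
\]
Moreover, $\int\kappa(L_s)\det M_s$ does not depend on $s$.
\end{lemma}

\begin{proof}
By admissibility and Dini's theorem, $L\to0$ as $\rho\to\infty$. So $\kappa(L)$ has compact support, and (T2) gives $\int\sum_{j,k}D^{jk}\partial_j(\kappa(L)\xi_k)=0$. By \eqref{eq:basic}, this is the identity. Applied to $(L_s,M_s)$ and $\xi=a$, the identity says that the $s$-derivative of $\int\kappa(L_s)\det M_s$ vanishes.
\end{proof}

\begin{lemma}[Second variation]\label{lem:second}
Let $H(b,\ell)$ be real and smooth on $\C^p\times(0,1]$, and unchanged when $b$ is multiplied by a phase. Suppose that its derivatives of order at most two are $O((1+\rho)^{-p-2})$, uniformly in $\ell$. Set $J(s):=\int H(b,L_s)\det M_s$, $\eta:=M_s^{-1}a$ and $\alpha:=a^*\eta$. Then
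\begin{equation}\label{eq:second}
J''(s)=\int\Big[\alpha\sum_jb_j\partial_jH_\ell-\sum_{j,l}\partial_j\bar\partial_lH\,(\alpha M_s^{-1}-\eta\eta^*)_{jl}\Big]\det M_s ,
\end{equation}
where $H_\ell=\partial H/\partial\ell$, and $\partial_j,\bar\partial_l$ act on $H$ at fixed $\ell$.
\end{lemma}

\begin{proof}
We sum over repeated indices. We have $J'=\int(H_\ell\dot L\det M_s+HD^{jk}\partial_ja_k)$. Integrating the second term by parts and using (T2) and \eqref{eq:basic} leaves $J'=-\int\partial_jH\,D^{jk}a_k$. Since $\dot M_{il}=\bar\partial_l\bar a_i$,
\[
J''=-\int\partial_jH_\ell\,\dot L\,\eta_j\det M_s-\int\partial_jH\,D^{jk,il}a_k\,\bar\partial_l\bar a_i .
\]
Integrate the last term by parts. The derivative of $D^{jk,il}$ drops out by (T2). That of $a_k$ drops out because $\bar\partial_la_k$ is symmetric in $k,l$. Moreover, $D^{jk,il}a_k\bar a_i=(\eta\eta^*-\alpha M_s^{-1})_{jl}\det M_s$. The last term, including its sign, therefore equals
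\[
\int\big(\partial_j\bar\partial_lH-\partial_jH_\ell\,(M_sb)_l\big)(\eta\eta^*-\alpha M_s^{-1})_{jl}\det M_s .
\]
Now use $(\eta\eta^*-\alpha M_s^{-1})M_sb=-\dot L\eta-\alpha b$.
\end{proof}

\subsection{Estimates for the Sphere}

Let $T:=\re(bb^*)$. This matrix has rank at most two and trace $\rho$, and $|b^\top w|^2=w^\top Tw$. Set $\Lambda:=\exp(p\lambda_{\min}(T))$. Note that $\Lambda=1$ unless $p=2$.

\begin{lemma}\label{lem:sphere}
The following hold, with (ii) and (iii) understood along any ray.
\begin{enumerate}
\item[(i)] $I\preceq C(1+\rho)K_0$.
\item[(ii)] $L_0(t/2)\le C\Lambda(t)L_0(t)$ and $M_0(t/2)\preceq C\Lambda(t)M_0(t)$.
\item[(iii)] For $0\le u\le t$, we have $\dfrac{L_0(t)}{L_0(u)}\le\Big(\dfrac{(1+u)\Lambda(u)}{(1+t)\Lambda(t)}\Big)^c$.
\item[(iv)] For $\rho\le1$, we have $\|K_0-I\|_1\le C\rho$ and $L_0\le1-\rho+\frac32\rho^2$.
\item[(v)] $\int(1+\rho)^3L_0^{m/2-1}\le\binom np$.
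\end{enumerate}
\end{lemma}

\begin{proof}
Let $T':=T-\lambda_{\min}(T)I$, so that $\Lambda k_b=e^{-w^\top T'w}$ on the sphere. After a rotation, $T'$ is diagonal and vanishes outside the first $j:=\min\{2,p-1\}$ coordinates. Then $M_0$ is diagonal. We claim that, up to absolute factors,
\[
\Lambda L_0\asymp\det(I+T')^{-1/2},\qquad\Lambda M_0\asymp\det(I+T')^{-1/2}(I+T')^{-1}.
\]
For the upper bounds, write a standard Gaussian vector as $Rw$ with $R$ independent of $w\sim\mu_0$. Restrict the corresponding Gaussian integrals to the event $\frac12\le R^2\le1$, which has probability at least $c$. For the lower bounds, note that $(w_1,\dots,w_j)$ has density at least $c$ on the unit ball. There, each remaining coordinate has conditional second moment at least one.

The claim implies (i) and (ii). It also gives
\[
-t\tfrac d{dt}\log L_0=\log\Lambda+\tr(T'K_0)\ge c\Big(\log\Lambda+\frac t{1+t}\Big),
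\]
and hence (iii). For (iv), use $\E|b^\top w|^4\le3\rho^2$. The first $j$ diagonal entries of $K_0$ are $1+O(\rho)$, the others are equal to each other, and $\tr K_0=p$. Finally, (v) follows from (iii) and $\int_0^\infty(1+t)^{-p-1}d(t^p)=1$.
\end{proof}

\subsection{Linear Terms}

We measure the fluctuations of the norm by
\[
\cR:=\gamma p\,\E\frac{(r-1)^2}{1+\gamma r},\qquad Q(b):=\E\big[(r-1)ww^\top k_b;\ r\le2\big].
\]
If $A$ is symmetric with $\|A\|_F=1$, then $\E|Aw|^2=1$, and $|w^\top Aw|\le\sqrt{2p}\,|Aw|$ on $\{r\le2\}$. By duality, every real function $\psi$ satisfies
\begin{equation}\label{eq:frob}
\|\E[\psi(w)ww^\top;r\le2]\|_F^2\le2p\,\E[\psi^2;r\le2].\qquad\text{In particular, }\|Q\|_F^2\le C\cR/\gamma .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $A(b)$ be symmetric and equivariant, i.e.\ $A(Ob)=OA(b)O^\top$ for all real orthogonal $O$. Denote the average over the orbit $\{Ob\}$ by $[\,\cdot\,]$. Then
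\[
|[\dot L]|\le C\rho\Big(1+\frac\rho\gamma\Big)\frac\cR p,\qquad
|[\tr(A\dot M)]|\le C\|A\|_1\Big(1+\frac\rho\gamma\Big)\frac\cR p,\qquad
|[\tr(AQ)]|\le C\|A\|_1\frac\cR{\gamma p}.
\]
\end{lemma}

\begin{proof}
Averaging replaces $w$ by $\sqrt r\,w'$ with an independent $w'\sim\mu_0$. Let $x:=|b^\top w'|^2$. Since $\E r=1$, multiples of $r-1$ do not contribute. Put
\[
d_x(r):=\min\{x(r-1)^2,|r-1|\}\le3\Big(1+\frac x\gamma\Big)\frac{\gamma(r-1)^2}{1+\gamma r}.
\]
The functions $e^{-rx}$, $re^{-rx}$ and $(r-1)re^{-rx}\mathbf 1_{r\le2}$ differ from their tangents at $r=1$ by at most $Cx\,d_x(r)$, $Cd_x(r)$ and $d_1(r)$, respectively. Average over $r$ and then over $w'$, whose one-dimensional marginals have fourth moment at most $3$.
\end{proof}

\subsection{Splitting the Integral}

Fix a smooth $\varsigma:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\tau:=\delta^2/4000$, let $\varphi$ be the density of $Y\sim\mathcal N(\tau,4\tau/n)$, and let $X$ be standard exponential. Define
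\[
\chi(y):=\int_y^\infty\varphi(t)\varsigma(16t)\,dt,\qquad\chi_1(y):=\E\chi\Big(y+\frac X{m+1}\Big),\qquad\chi_2(y):=\E\chi_1\Big(y+\frac Xn\Big).
\]
For $\ell=e^{-y}\in(0,1]$, set $U(\ell):=\ell^m\chi(y)$, $U_i(\ell):=\ell^m\chi_i(y)$ and $V(\ell):=\ell^m-U(\ell)$. Where $U_1>0$, set $\beta:=\gamma U_2/U_1$.

\begin{lemma}\label{lem:weights}
There is $c_0\in(0,1]$, depending only on $\delta$, such that:
\begin{enumerate}
\item[(a)] $0\le U_2\le U_1\le U\le\ell^m$, and $U=0$ for $\ell\le7/8$. Also $(\ell U_1)'=(m+1)U$ and $pU_2+\ell U_2'=nU_1$.
\item[(b)] $\frac m2V\le\ell V'\le mV$ and $\ell^m-U_2\le e^{-2c_0n}\ell^{m/2}$. For $y\le\tau/2$, we have $U_2\ge\ell^m/2$.
\item[(c)] For $y\le\delta$, we have $(\log\chi_1)''\le1$ and, differentiating in $\ell$,
\[
m\le(\log U_1)'\le C_*n,\qquad|(\log U_1)''|\le C_*n,\qquad|\beta'|\le C_*\gamma .
\]
\item[(d)] For $y\ge\delta/4$, the functions $U_1,U_2$ and their first two derivatives are bounded by $e^{-5n}$.
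\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\chi$ is nonincreasing and vanishes for $y\ge1/8$. Moreover, $\chi=\chi_1-\chi_1'/(m+1)$ and $\chi_1=\chi_2-\chi_2'/n$.

(b) For $y\ge0$, the Gaussian Mills ratio gives
\[
0\le m-\frac{\ell V'}V=\frac{-\chi'}{1-\chi}\le\frac{\varphi(y)}{P(Y\le y)}\le\frac n4+C_*\sqrt n\le\frac m2 .
\]
For $y\le\tau/2$, Gaussian and exponential tail bounds give $1-\chi_2\le e^{-c_*n}$. For $y\ge\tau/2$, we have $\ell^{m/2}\le e^{-m\tau/4}$.

(c) First omit the factor $\varsigma(16t)$. Then $\chi_i$ is the convolution of $\mathcal N(0,4\tau/n)$ with a log-concave function. Hence $(\log\chi_i)''\le0$ by (T3), and $(\log\chi_i)''\ge-n/(4\tau)$ as for every Gaussian convolution. Since $\chi_i(\tau/2)\ge\frac12$, concavity gives $|(\log\chi_i)'(0)|\le C_*$. On $[0,\delta]$, it follows that $|(\log\chi_i)'|\le C_*n$ and $\chi_i\ge c_*e^{-n\delta^2/(8\tau)}$.

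Restoring $\varsigma$ changes $\chi_i$ and its first two derivatives by at most $n^Ce^{-n(1/16-\tau)^2/(8\tau)}$. It thus changes $(\log\chi_i)'$ and $(\log\chi_i)''$ by $o(1)$. The claims follow, using $\chi_i'\le0$ and $\beta=\gamma/(1-(\log\chi_2)'/n)$.

(d) On $[\delta/4,\infty)$, both $\varphi$ and $|\varphi'|$ are at most $n^Ce^{-n\delta^2/(512\tau)}\le e^{-7n}$.
\end{proof}

We can now write $F=\Fin+\Fout$ with
\[
\Fin(\mu):=\int\rho\,U(L)\det M,\qquad\Fout(\mu):=\int\rho\,V(L)\det M .
\]
Let $q:=U_1(L)\det M$, $B:=\{\rho\le\delta\}$ and $\av f:=\int_Bf\,q_0$. Besides $\cR$, we use two measures of the distance from $\mu$ to $\mu_0$:
\[
\cD:=\av{\dot L^2+\|\dot M\|_F^2},\qquad\cX:=e^{-4n}\int_{\rho\le1}\big(\dot L^2+\|\dot M\|_F^2\big).
\]

\section{The Inner Part}\label{app:in}

\begin{proposition}\label{prop:in}
If $F(\mu)\le F(\mu_0)+\gamma^2/n$, then
\[
(m+1)\big(\Fin(\mu)-\Fin(\mu_0)\big)\ge c(\cD+\cR)-C\cX .
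\]
\end{proposition}

\begin{proof}
Write $\cS:=\cD+\cR+\cX$ and $\E_b\psi:=\E[\psi(w)k_b]/L$.

\textbf{Step 1: An exact identity.} Lemma~\ref{lem:ibp} with $\kappa=\ell U_1$ gives
\begin{equation}\label{eq:stein}
\int\tr(K^{-1}\partial\xi)\,q=(m+1)\int b^*\xi\;U(L)\det M .
\end{equation}
For $\xi=b$, this reads $(m+1)\Fin(\mu)=\int\tr(K^{-1})\,q$. We have
\[
\tr K^{-1}=p+h-p\,\E_b(r-1),\qquad h:=\tr(K+K^{-1}-2I)=\tr(NKN).
\]
Next, apply Lemma~\ref{lem:ibp} with $\kappa=U_2$ and $\xi=a_\nu$, where $\nu=(r-1)\mu$ has mass zero. Since $w^\top K^{-1}w=w^\top Nw+p(r-1)+p$ and $pU_2+\ell U_2'=nU_1$, we get
\[
\int U_2(L)\,\E_b\big[(r-1)w^\top Nw+p(r-1)^2\big]\det M=-n\int\E_b(r-1)\,q .
\]
Multiplying by $\gamma$, and writing $\beta=\beta(L)\le\gamma$ and $G:=\beta p\,\E_b(r-1)^2$, we obtain
\begin{equation}\label{eq:identity}
(m+1)\Fin(\mu)=p\int q+\int\cH q,\qquad\cH:=h+G+\beta\,\E_b[(r-1)w^\top Nw].
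\end{equation}
By Lemmas~\ref{lem:ibp}, \ref{lem:sphere}(v) and \ref{lem:weights}(b), we have $1\ge\int q=\int q_0\ge1-e^{-c_0n}$.

Where $q>0$, we have $L\ge7/8$, hence $K\preceq\frac87I$ and $N\succeq-\frac18I$. For $r>2$, it follows that $(r-1)w^\top Nw\ge-\frac p4(r-1)^2$. For $r\le2$ and symmetric $A$, we have $|(r-1)w^\top Aw|\le\frac p2(r-1)^2+|Aw|^2$, and so
\begin{equation}\label{eq:cs}
\beta|\tr(AQ)|/L\le G/2+\gamma\tr(AKA).
\end{equation}
With $\cH_1:=h+\beta\tr(NQ)/L$, we conclude that
\begin{equation}\label{eq:Hlower}
\cH\ge\cH_1+\tfrac34G\ge\tfrac12h+\tfrac14G .
\end{equation}

\textbf{Step 2: The reference measure.} On $B$, consider derivatives in a unit direction of $\C^p\cong\R^{2p}$. The marginals of $\mu_0$ have bounded fourth moments. Hence the first two derivatives of $L_0$ are $O(1)$ and $-2+O(\delta)$, and those of $M_0$ have operator norm $O(1)$. So $-\log L_0$ has second derivative at least $1$, and $\log\det M_0$ has second derivative $O(p)$. Lemma~\ref{lem:weights}(c) now gives $\nabla^2(-\log q_0)\succeq\frac n2I$ on $B$.

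Outside $B$, Lemma~\ref{lem:sphere}(iv) and monotonicity give $-\log L_0\ge\delta/2$, so that $q_0\le e^{-5n}$. For $\rho\ge1/3$, they give $L_0\le5/6$, so that $q_0=0$. Thus $\av1=1-o(1)$, and by (T3) the normalized measure $\av\cdot/\av1$ has Poincar\'e constant at most $2/n$. Applying the Poincar\'e inequality to the coordinates, which are centered, and then to powers of $|b|$ gives
\begin{equation}\label{eq:moments}
\av{\rho^j}\le C\gamma^j\qquad(j=1,\dots,4).
\end{equation}
For $\mu_0$, we have $\cH=h_0\le C\rho^2$ on $\{\rho\le1\}$, and $\Fout(\mu_0)\le e^{-c_0n}$. Hence
\begin{equation}\label{eq:value}
(m+1)F(\mu_0)=p+\av{h_0}+O(e^{-c_0n/2}),\qquad\av{h_0}\le C\gamma^2 .
\end{equation}
Our hypothesis and \eqref{eq:identity} now imply $F(\mu)\le C\gamma$ and $\int\cH q\le C\gamma^2$. In terms of the eigenvalues $\lambda_i$ of $N$, we have $h=\sum\lambda_i^2/(1+\lambda_i)$. Therefore $\|N\|_F\le\sqrt h+h$, and $\|K-I\|_F^2\le\frac87h$ where $q>0$. By \eqref{eq:Hlower},
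\begin{equation}\label{eq:apriori}
\int\big(\|N\|_F+\|K-I\|_F\big)q\le C\gamma,\qquad\int Gq\le C\gamma^2 .
\end{equation}

\textbf{Step 3: Control of the norm.} Fix $w\in\R^p$. Using $\xi=ww^\top b$ in \eqref{eq:stein}, together with \eqref{eq:apriori}, gives
\begin{equation}\label{eq:marginal}
\int|b^\top w|^2q\le3|w|^2/n=3\gamma r .
\end{equation}
The density of $\hat b$ dominates $q$, and the difference has mass at most $e^{-c_0n}$. Hence $P(|\hat b^\top w|^2>100\gamma r)\le0.03+o(1)$. Given $S$, the variable $|\hat b^\top w|^2$ is exponential with mean $w^\top S^{-1}w$. So $P(w^\top S^{-1}w>100\gamma r)\le0.1$. Also $P(\tr S^{-1}>\tau/4)=o(1)$, because $F(\mu)\le C\gamma$.

Multiplying the conditional density of $\hat b$ by $k_b(w)$ gives $(1+w^\top S^{-1}w)^{-1}$ times a complex Gaussian density with covariance $(S+ww^\top)^{-1}\preceq S^{-1}$. By Markov's inequality,
\[
\int_{\rho\le\tau/2}k_b(w)\,L^m\det M\ge\frac c{1+\gamma r}.
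\]
On this region, $U_2(L)/L\ge L^m/2$. Multiply by $\gamma p(r-1)^2$ and integrate over $w\sim\mu$. This gives
\begin{equation}\label{eq:radial}
\cR\le C\int Gq\le C\gamma^2 .
\end{equation}

\textbf{Step 4: The complement of $B$.} View $q$ and $\cH_1q$ as smooth functions of the triple $(L,M,Q)$. Let $q^{\mathrm{lin}}$ and $(\cH_1q)^{\mathrm{lin}}$ be their differentials at $(L_0,M_0,0)$, applied to $(\dot L,\dot M,Q)$. We claim that for $\delta<\rho\le1$,
\begin{align}
q-q_0-q^{\mathrm{lin}}&\ge-e^{-4n}\big(\dot L^2+\|\dot M\|_F^2\big),\label{eq:off1}\\
(\cH-G/4)q-h_0q_0-(\cH_1q)^{\mathrm{lin}}&\ge-e^{-4n}\big(\dot L^2+\|\dot M\|_F^2+\|Q\|_F^2\big).\label{eq:off2}
\end{align}
Here $cI\preceq M_0\preceq I$. By Lemma~\ref{lem:weights}(d), within distance $1/n$ of the base point both functions and their first two derivatives are bounded by $n^Ce^{-5n}$. If the arguments lie within this distance, the claim follows from Taylor's theorem and $\cH-G/4\ge\cH_1$. Otherwise, it follows from $q\ge0$ and $\cH-G/4\ge0$, because the right-hand sides then absorb the constant and linear terms.

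For $\rho>1$, the constant and linear terms vanish, so both left-hand sides are nonnegative. The coefficients of $(\cH_1q)^{\mathrm{lin}}$ are equivariant. By Lemma~\ref{lem:linear} and \eqref{eq:frob}, integrating \eqref{eq:off2} gives
\begin{equation}\label{eq:off}
\int_{B^c}(\cH-G/4)q\ge\int_{B^c}h_0q_0-\cX-o(1)\cR .
\end{equation}

\textbf{Step 5: Change of measure.} On $B$, set
\[
\Delta:=M_0^{-1/2}\dot MM_0^{-1/2},\qquad\Xi:=\frac{q^{\mathrm{lin}}}{q_0}=(\log U_1)'(L_0)\,\dot L+\tr\Delta,\qquad\Omega:=\frac q{q_0}-1-\Xi .
\]
By Lemma~\ref{lem:ibp}, the second derivative of $\int U_1(L_s)\det M_s$ at $s=0$ vanishes. The contribution of $B^c$ to it is at most $\cX$ in absolute value. Hence
\[
\big|\av{\Xi^2-\|\Delta\|_F^2+(\log U_1)''(L_0)\,\dot L^2}\big|\le\cX .
\]
We have $\|\Delta\|_F\le C\|\dot M\|_F$. Moreover, $m^2\dot L^2\le2\Xi^2+2p\|\Delta\|_F^2$, so $n\av{\dot L^2}\le C\gamma(\av{\Xi^2}+\cD)$. Together with Lemma~\ref{lem:weights}(c), these bounds give
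\begin{equation}\label{eq:bochner}
\av{\Xi^2}\le C\cS,\qquad n\av{\dot L^2}\le C\gamma\cS .
\end{equation}

If $\|\Delta\|_F\le\frac12$, then $q/q_0-1\ge\log(q/q_0)\ge\Xi-\|\Delta\|_F^2-C_*n\dot L^2$. Otherwise, $\Omega\ge-1-\Xi\ge-6\|\Delta\|_F^2-\Xi^2$. So the negative part of $\Omega$ satisfies $\av{\Omega_-}\le C\cS$. On the other hand, $\int(q-q_0-q^{\mathrm{lin}})=0$ by Lemma~\ref{lem:ibp}, and \eqref{eq:off1} gives $\av\Omega\le\cX$. Therefore $\av{|\Omega|}\le C\cS$. For every bounded $f$, we obtain
\begin{equation}\label{eq:change}
\Big|\int_Bfq-\av f-\av{\Xi f}\Big|\le C\cS\sup_B|f|,\qquad|\av{\Xi f}|\le C\sqrt{\cS\av{f^2}} .
\end{equation}

\textbf{Step 6: Truncation.} Let $\Phi:=\min\{\|\dot K\|_F^2,\delta^2\}$. We show that
\begin{equation}\label{eq:coercive}
\cS\le C\Big(\av\Phi+\int Gq+\cX\Big).
\end{equation}
Set $\Theta:=\E[ww^\top(1-k_b);r>2]$. Since $0\preceq\Theta\preceq I$, we have $\|\Theta\|_F^2\le\tr\Theta$. The bounds \eqref{eq:apriori} and \eqref{eq:marginal} also hold for $\mu_0$. Hence
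\[
\int\|\Theta\|_F^2\,(q+q_0)\le2p\,\E[r\min\{1,3\gamma r\};r>2]\le C\cR .
\]
Up to a constant matrix, $M+\Theta$ equals $\E[ww^\top k_b;r\le2]$. The derivative of $k_b$ in a unit direction $\theta$ is at most $|\theta^\top w|$ in absolute value. By \eqref{eq:frob}, the functions
\[
\Psi_1:=\|M+\Theta-LI\|_F\ \text{ on }\C^p,\qquad\Psi:=\|M+\Theta-LK_0\|_F\ \text{ on }B
\]
are therefore $C\sqrt p$-Lipschitz. By \eqref{eq:apriori} and \eqref{eq:radial}, $\int\Psi_1q\le C\gamma$.

To transfer this bound to $q_0$, let $f$ and $\xi$ be as in (T5). By \eqref{eq:stein},
\[
\int(f-\hat f)\,q=\frac1{m+1}\re\int\tr(N\partial\xi)\,q-\re\int b^*\xi\,\big(U(L)\det M-q\big).
\]
The first term is $O(\gamma/\sqrt n)$ by \eqref{eq:apriori}. The second is $O(\sqrt{F(\mu)}\,e^{-c_0n/2})$ by Cauchy--Schwarz. The same bounds hold for $q_0$, which has the same mass as $q$. So $|\int f(q-q_0)|\le C\gamma/\sqrt n$, and by uniform approximation this holds for all $1$-Lipschitz $f$. Hence $\av{\Psi_1}\le C\gamma$. Since $\Psi\le\Psi_1+C\rho$, also $\av\Psi\le C\gamma$.

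In particular, $(\Psi-\delta)_+$ vanishes on more than half of the reference measure, so its second moment is at most twice its variance. The Poincar\'e inequality gives
\[
\av{(\Psi-\delta)_+^2}\le C\gamma\av{\mathbf 1_{\Psi>\delta}}\le\av{\min\{\Psi^2,\delta^2\}} .
\]
Since $\Psi\le\|\dot K\|_F+\|\Theta\|_F$, it follows that $\av{\Psi^2}\le C(\av\Phi+\cR)$. Finally, $\|\dot M\|_F\le\Psi+\|\Theta\|_F+C\sqrt p\,|\dot L|$. By \eqref{eq:bochner}, we get $\cD\le C(\av\Phi+\cR)+o(1)\cS$. Together with \eqref{eq:radial}, this proves \eqref{eq:coercive}.

\textbf{Step 7: Expansion on $B$.} Set $\Upsilon:=\tr((I-K_0^{-2})\dot K)+\beta\tr(N_0Q)/L$. Direct expansion gives
\[
\cH_1=h_0+\Upsilon+\tr(\dot NK\dot N)+\beta\tr(\dot NQ)/L,
\]
and $\tr(\dot NK\dot N)=\|K^{-1/2}\dot KK_0^{-1}\|_F^2\ge(7/8)^3\|\dot K\|_F^2$. By \eqref{eq:cs} and \eqref{eq:Hlower},
\[
\cH-G/4\ge h_0+\Upsilon+\Phi/2 .
\]
Recall that $\|I-K_0^{-2}\|_1+\|N_0\|_1\le C\rho$, that $\|Q\|\le1$, and that $\dot K=(\dot M-\dot LK_0)/L$. With \eqref{eq:frob} and \eqref{eq:bochner}, this shows that $|\Upsilon|+\Phi+h_0\le C\delta$ and $\av{\Upsilon^2+\Phi^2}\le C\delta^2\cS$. Hence \eqref{eq:change} gives
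\[
\int_B(\cH-G/4)q\ge\av{h_0}+\av{\Xi h_0}+\av\Upsilon+\av\Phi/2-C\delta\cS .
\]

Let $\Upsilon^{\mathrm{lin}}$ arise from $\Upsilon$ by replacing the scalar factors $1/L$ and $\beta(L)/L$ by their values at $L_0$. By Lemma~\ref{lem:weights}(c) and \eqref{eq:frob},
\[
|\Upsilon-\Upsilon^{\mathrm{lin}}|\le C\delta|\dot L|\big(\|\dot M\|_F+|\dot L|+C_*\sqrt{\gamma\cR}\big),
\]
so $\av{|\Upsilon-\Upsilon^{\mathrm{lin}}|}\le C\delta\cS$. Both $\Xi h_0$ and $\Upsilon^{\mathrm{lin}}$ are linear in $(\dot L,\dot M,Q)$ with equivariant coefficients. By Lemma~\ref{lem:linear} and \eqref{eq:moments},
\[
|\av{\Xi h_0}|+|\av{\Upsilon^{\mathrm{lin}}}|\le C_*\cR\,\av{\rho^2(1+\rho/\gamma)^2+\rho(1+\rho/\gamma)}=o(1)\cR .
\]
Adding \eqref{eq:off} and using \eqref{eq:identity} for $\mu$ and $\mu_0$, we arrive at
\[
(m+1)\big(\Fin(\mu)-\Fin(\mu_0)\big)\ge\tfrac12\av\Phi+\tfrac14\int Gq-C\delta\cS-\cX .
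\]
The constants $C$ here and in \eqref{eq:coercive} do not depend on $\delta$. Fixing $\delta$ small enough completes the proof.
\end{proof}

\section{The Outer Part}\label{app:out}

Let $\eps:=\min\{c_0,\tau\}/4$.

\begin{proposition}\label{prop:out}
We have
\[
\Fout(\mu)-\Fout(\mu_0)\ge e^{-3n}\int_{\rho\le2}|a|^2-e^{-c_0n}\Big(\cR+\int_{\rho\le\eps}|a|^2\Big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Interpolation.} Define
\[
H(b,\ell):=\rho\,V(\ell)\,\varsigma\big(n(\ell/L_0(b)-1)\big).
\]
This function vanishes unless $\ell\le(1+2/n)L_0$. By Lemma~\ref{lem:sphere}(iii), it has the decay required in Lemma~\ref{lem:second}. We have $H\le\rho V(\ell)$, with equality near $\ell=L_0$. Hence $J(1)\le\Fout(\mu)$ and $J(0)=\Fout(\mu_0)$. By Lemmas~\ref{lem:sphere}(v), \ref{lem:linear} and \ref{lem:weights}(b),
\[
|J'(0)|=\Big|\int\rho\big(V'(L_0)\det(M_0)\dot L+V(L_0)\tr(\adj(M_0)\dot M)\big)\Big|\le e^{-2c_0n+o(n)}\cR .
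\]
Let $\cP(b)$ be the integrand of \eqref{eq:second}, integrated against $(1-s)\,ds$ over $[0,1]$. Then $J(1)-J(0)-J'(0)=\int\cP$. On a fixed ray $b=\sqrt t\,\theta$, set
\[
\omega:=\frac{V(L_0)}{L_0},\qquad\widehat M:=M+M_0,\qquad A(t):=\sqrt t\,a,\qquad\cG:=\omega\,A^*\adj(\widehat M)A\ge0 .
\]

\textbf{Step 2: An upper bound on $|\cP|$.} Since $\max\{x,|x-1|\}\le e^{x/2}$ for $x\ge0$, we have
\begin{equation}\label{eq:half}
b^*M(t)b\le L(t/2),\qquad\pm\partial\bar\partial L(t)\preceq M(t/2),
\end{equation}
and likewise for $\mu_0$. Also $(\partial L_0)(\partial L_0)^*\preceq(b^*M_0b)M_0$ by \eqref{eq:basic}. On the support of $H$, Lemma~\ref{lem:weights}(b) gives $V(\ell)\le CV(L_0)$ and $V'(\ell)\le Cn\omega$. The chain rule and Lemma~\ref{lem:sphere}(i),(ii) now give
\[
\pm\partial\bar\partial H\preceq(n\Lambda)^C(1+t)\,\omega M_0,\qquad\Big|\sum_jb_j\partial_jH_\ell\Big|\le(n\Lambda)^C(1+t)\,\omega .
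\]
Moreover, $0\preceq\alpha M_s^{-1}-\eta\eta^*\preceq\alpha M_s^{-1}$ and $(1-s)\tr(M_s^{-1}M_0)\le p$. With (T1), we obtain
\begin{equation}\label{eq:upper}
|\cP|+\cG\le(n\Lambda)^C(1+t)\,\omega\,a^*\adj(\widehat M)a .
\end{equation}
The right-hand side is at most $e^{-2c_0n+o(n)}|a|^2$ for $t\le\eps$, and at most $(n\Lambda)^C\cG$ for $t\ge\eps$.

\textbf{Step 3: Positivity.} We claim that
\begin{equation}\label{eq:positive}
\cP\ge6^{-p}\cG\qquad\text{if }t\ge\eps\text{ and }|\dot L|<L_0/n .
\end{equation}
In this case, $H=\rho V(\ell)$ near $(b,L_s)$, and $V(L_s)/V(L_0)$ lies between two absolute constants. Let $\Pi(s',s):=a^*\adj(s'M_0+sM)a$, to be evaluated at $s'=1-s$. By Lemmas~\ref{lem:sphere}(i) and \ref{lem:weights}(b), the integrand of \eqref{eq:second} is at least
\[
\Pi\cdot\big(tV'(L_s)-V(L_s)\tr M_s^{-1}\big)\ge\omega\Pi\cdot\big(cmt-C(1+t)\tr(M_s^{-1}M_0)\big).
\]
Diagonalizing $M_0$ and $M$ simultaneously shows that $\Pi$ is a homogeneous polynomial of degree $p-1$. Since $s'M_0\preceq M_s$,
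\[
s'\Pi\tr(M_s^{-1}M_0)=s'\partial_{s'}\Pi+s'\eta^*M_0\eta\det M_s\le s'\partial_{s'}\Pi+\Pi .
\]
Computing beta integrals for each monomial $s'^{\,j}s^{p-1-j}$ gives
\[
\int_0^1(s'\partial_{s'}\Pi+\Pi)\,ds=(p+1)\int_0^1s'\Pi\,ds .
\]
For $t\ge\eps$, we have $cmt-C(1+t)(p+1)\ge t$. Hence $\cP\ge\omega t\int_0^1s'\Pi\,ds$. For $s\in[\frac13,\frac23]$, we have $M_s\succeq\widehat M/3$, and (T1) gives \eqref{eq:positive}.

\textbf{Step 4: Beyond the first departure.} Let $t_*:=\inf\{t\ge\eps:|\dot L(t)|\ge L_0(t)/n\}$. We claim that if $t_*<\infty$, then
\begin{equation}\label{eq:stop}
\int_{t_*}^\infty(|\cP|+\cG)\,d(t^p)\le e^{-c_*n}\int_0^\infty\cG\,d(t^p).
\end{equation}
Write $\Gamma:=n\Lambda(t_*)$. For $t\le t_*$, we have $L\le2L_0$. The function
\[
f(\zeta):=\frac1{L_0(t_*)}\int e^{-\zeta t_*|\theta^\top w|^2}\,d(\mu-\mu_0)(w)
\]
is holomorphic on $\{\re\zeta>1/4\}$. There, $|f|\le3L_0(t_*/4)/L_0(t_*)\le\Gamma^C$. Also $|f(1)|\ge1/n$. By (T4) and Cauchy's estimate for $f'$, there is an interval $I_*\subseteq[t_*/3,t_*/2]$ of length at least $\Gamma^{-C}t_*$ on which $|\dot L|\ge\Gamma^{-C}L_0(t_*)$.

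Fix $u\in I_*$. Put $\|x\|_u^2:=x^*\widehat M(u)^{-1}x$ and $\kappa^2:=\theta^*\widehat M(u)\theta$. By \eqref{eq:half}, Lemma~\ref{lem:sphere}(ii) and $\theta^*A=-\dot L$,
\[
u\kappa^2\le3L_0(u/2)\le\Gamma^C|\dot L(u)|\le\Gamma^C\kappa\,\|A(u)\|_u .
\]
For $t\ge u$, we have $\pm\dot M(t)\preceq\widehat M(t)\preceq\widehat M(u)$. By \eqref{eq:basic}, $\|A'(t)\|_u=\|\dot M(t)\theta\|_u\le\kappa$. Therefore
\[
\|A(t)\|_u\le\|A(u)\|_u+t\kappa\le\Gamma^C\,\frac tu\,\|A(u)\|_u .
\]
By (T1), it follows that $\cG(t)\le\Gamma^C(t/u)^2\,\cG(u)\,\omega(t)/\omega(u)$.

Now let $t\ge t_*$. Then $t\ge2u$ and $u\ge\eps/3$, so Lemmas~\ref{lem:weights}(b) and \ref{lem:sphere}(iii) give
\[
\frac{\omega(t)}{\omega(u)}\le\Big(\frac{L_0(t)}{L_0(u)}\Big)^{m/2-1}\le\Big(\frac u{t\Lambda(t)}\Big)^{c_*n}.
\]
Since $u/t\le1/2$, this factor absorbs all fixed powers of $n$, $\Lambda(t)$ and $t/u$, at the price of a smaller $c_*$. With \eqref{eq:upper}, we get
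\[
|\cP(t)|+\cG(t)\le\Big(\frac{t_*}{2t\Lambda(t_*)}\Big)^{c_*n}\cG(u).
\]
The left-hand side of \eqref{eq:stop} is thus at most $(2\Lambda(t_*))^{-c_*n}\,t_*^p\,\cG(u)$. Average over $u\in I_*$ with respect to $d(u^p)$. The interval has mass at least $\Gamma^{-C}(t_*/3)^p$, and \eqref{eq:stop} follows.

\textbf{Step 5: Conclusion.} On each ray, use \eqref{eq:upper} for $t\le\eps$, \eqref{eq:positive} for $\eps\le t<t_*$, and \eqref{eq:stop} for $t\ge t_*$. Integrating over $\theta$ gives
\[
\int\cP\ge(6^{-p}-e^{-c_*n})\int\cG-e^{-2c_0n+o(n)}\int_{\rho\le\eps}|a|^2 .
\]
For $\eps\le\rho\le2$, we have $\omega\ge V(e^{-2})=e^{-2m}$ and $\adj\widehat M\succeq c^pI$, so $\cG\ge e^{-2n-o(n)}|a|^2$. Together with Step~1 and $c_0\le1$, this proves the proposition.
\end{proof}

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:quality}}\label{app:final}

The next lemma shows that the gain in each of the two parts covers the loss in the other.

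\begin{lemma}\label{lem:elliptic}
We have
\[
\int_{\rho\le\eps}|a|^2\le e^{3\eps n}\cD,\qquad\cX\le e^{-4n+o(n)}\Big(\cR+\int_{\rho\le2}|a|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\psi:=(2\eps-\rho)_+$, and let $\hat v$ be the mean of $v$ under the weight $\psi^2$. Since $v$ is real, $|\nabla v|=2|a|$. So (T3) gives $\int\psi^2(v-\hat v)^2\le C\int\psi^2|a|^2$. Integration by parts and \eqref{eq:basic} give
\[
\int\psi^2|a|^2=-\int\psi\,(v-\hat v)\,(\psi\tr\dot M+2\dot L).
\]
By Cauchy--Schwarz, $\int\psi^2|a|^2\le Cp\int_{\rho\le2\eps}(\dot L^2+\|\dot M\|_F^2)$. On this region, $q_0\ge c^pe^{-2\eps n}$. This proves the first bound.

For a smooth, compactly supported field $\xi$, Plancherel's theorem and Lagrange's identity give
\[
\int\|\partial\xi\|_F^2=\int|\tr\partial\xi|^2+\frac12\int\sum_{j,k}|\bar\partial_j\xi_k-\bar\partial_k\xi_j|^2 .
\]
Take $\xi=\varsigma(\rho)a$. Since $\bar\partial_ja_k$ is symmetric, we get $\int_{\rho\le1}\|\dot M\|_F^2\le C\int_{\rho\le2}((\tr\dot M)^2+|a|^2)$. Moreover,
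\[
\tr\dot M=p\dot L+p\,\E[(r-1)k_b],\qquad\dot L^2\le\rho|a|^2,\qquad(\E|r-1|)^2\le\frac{\cR}{\gamma p}\,\E(1+\gamma r)\le n\cR .
\]
The set $\{\rho\le2\}$ has measure $2^p\binom np=e^{o(n)}$, so the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is part of \eqref{eq:known}. For $p=1$, Jensen's inequality gives $F(\mu)\ge1/n=F(\mu_0)$, with equality exactly when $w^2=1$ almost surely. Now let $p\ge2$, and let $C_0$ be so large that all estimates above hold for $\gamma\le1/C_0$.

\textbf{Step 1: Compact support.} We claim that
\begin{equation}\label{eq:stable}
F(\mu)-F(\mu_0)\ge\frac cn\min\{\gamma^2,\ \cD+\cR\}.
\end{equation}
We may assume $F(\mu)\le F(\mu_0)+\gamma^2/n$. Propositions~\ref{prop:in} and~\ref{prop:out} and Lemma~\ref{lem:elliptic} then give
\[
F(\mu)-F(\mu_0)\ge\Big(\frac cn-e^{-(c_0-3\eps)n}-e^{-4n+o(n)}\Big)(\cD+\cR)+\big(e^{-3n}-e^{-4n+o(n)}\big)\int_{\rho\le2}|a|^2 .
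\]
Since $3\eps<c_0$, this implies \eqref{eq:stable} for large $C_0$.

\textbf{Step 2: General support.} Let $\pi_j:=P(|w|\le j)$ and $\Sigma_j:=\E[ww^\top\mid|w|\le j]\preceq I/\pi_j$. For large $j$, the conditional law $\mu^{(j)}$ of $\Sigma_j^{-1/2}w$ given $|w|\le j$ is admissible and compactly supported. It satisfies
\[
F(\mu^{(j)})=\E\big[\tr(\Sigma_jS^{-1})\ \big|\ \textstyle\max_i|w_i|\le j\big]\le\pi_j^{-n-1}F(\mu).
\]
As $j\to\infty$, we have $\pi_j\to1$ and $\Sigma_j\to I$. By dominated convergence, the quantities $L$, $M$, $\cD$ and $\cR$ of $\mu^{(j)}$ converge to those of $\mu$. Hence \eqref{eq:stable} holds for all admissible $\mu$.

\textbf{Step 3: Equality.} If $F(\mu)=F(\mu_0)$, then $\cD=0$, so $L=L_0$ on $B$. For each real unit vector $\theta$, the Laplace transforms of $(\theta^\top w)^2$ under $\mu$ and $\mu_0$ thus agree on an interval, and the two laws coincide. By the Cram\'er--Wold theorem, the symmetrization of $\mu$ is $\mu_0$. Conversely, signs do not affect $S$.
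\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), apply Theorem~\ref{thm:main} conditionally on the feature map. For (b), Theorem~1 and Proposition~1 of \cite{mour} state that the minimax risk equals $\sigma^2F(\mu)$ if $\mu$ is admissible, and is infinite otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The upper bound is \eqref{eq:value}. The fourth moments of $\mu_0$ give
\[
K_0=I-\frac{2p}{p+2}\Big(T-\frac\rho pI\Big)+O(\rho^2)
\]
in operator norm. Since $\lambda_{\max}(T)\ge\rho/2$ and $p\ge3$, we have $h_0\ge c\rho^2$ on $B$, provided that $\delta$ was chosen small enough. By Step~2 in the proof of Proposition~\ref{prop:in}, Lemma~\ref{lem:weights}(b) and \eqref{eq:known}, we also have $\av\rho\ge F(\mu_0)-e^{-c_0n}\ge\gamma/2$. Thus $\av{h_0}\ge c\gamma^2$, and \eqref{eq:value} gives the lower bound.
\end{proof}

\end{document}
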